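# Margin Dependence of Large Stepsize Gradient Descent for Logistic Regression Beyond Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time $\tau$ that gradient descent with a large constant stepsize $\eta$ needs to reach its stable phase on logistic regression with $n$ separable samples of margin $\gamma$. Crawshaw and Liu proved $\tau=\mathcal O(n/\gamma+\log(1/\gamma)/\gamma^2)$ in two dimensions. Later work found the worst-case dependence on $\eta$ in every dimension, for fixed $n$ and $\gamma$. We determine the joint dependence on all three parameters in three dimensions:
$$\tau=\mathcal O\left(\frac n{\gamma^2}+\frac{\log(1/\gamma)\log\eta}{\gamma^4}\right),$$
with a lower bound that matches up to universal constants when $n\ge1/\gamma$ and $\eta$ is polynomially large. For data with $N$ distinct points in any dimension, we show that the worst-case power of $1/\gamma$ lies between $N-1$ and $N+2$. The conjectured bound $\widetilde{\mathcal O}(n/\gamma+1/\gamma^2)$ therefore fails by arbitrarily large powers of $1/\gamma$. We also show that the logarithm in the two-dimensional bound is necessary.

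## 1 Introduction

Gradient descent (GD) is often run with stepsizes at which the loss oscillates before it settles (Cohen et al., 2021). For logistic regression on separable data, such stepsizes provably speed up the later part of training. Their cost is the length of the initial unstable phase, which is the subject of this paper.

After absorbing the labels into the inputs $x_1,\dots,x_n\in\mathbb R^d$, the objective and the algorithm are
$$F(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-\langle w,x_i\rangle}\big),\qquad w_{t+1}=w_t-\eta\nabla F(w_t),\qquad w_0=0 .$$

**Assumption 1.1.** For some unit vector $w_*$ and some $\gamma\in(0,1]$, every sample satisfies $\|x_i\|\le1$ and $\langle w_*,x_i\rangle\ge\gamma$.

Following Crawshaw and Liu (2026), we define the *transition time* as
$$\tau=\min\{t\ge0:F(w_t)\le1/(8\eta)\}.$$
From this time on the loss decreases monotonically. We write $\tau_d^*=\tau_d^*(n,\gamma,\eta)$ for the supremum of $\tau$ over datasets in $\mathbb R^d$ that satisfy Assumption 1.1.

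For large $\eta$, Crawshaw and Liu placed $\tau_2^*$ between $\Omega(n/\gamma+1/\gamma^2)$ and $\mathcal O(n/\gamma+\log(1/\gamma)/\gamma^2)$. They conjectured that $\widetilde{\mathcal O}(n/\gamma+1/\gamma^2)$ holds in every dimension. Wen, Wen and Teng (2026) showed that powers of $\log\eta$ must be added when $d\ge3$, and found the exact power. Their constants depend on $n$ and $\gamma$ in an unspecified way. When $\eta$ is polynomial in $n$ and $1/\gamma$, those constants carry the whole polynomial part of the running time.

We determine this part exactly in three dimensions. In general we determine the power of $1/\gamma$, up to an additive constant, as a function of the number of distinct samples. Table 1 compares the results.

| Source | Transition time | Setting |
|---|---|---|
| Wu et al. (2024) | $\mathcal O(\eta/\gamma^2)$ | any $d$ |
| Crawshaw and Liu (2026) | $\mathcal O\big(\frac n\gamma+\frac{\log(1/\gamma)}{\gamma^2}\big)$ and $\Omega\big(\frac n\gamma+\frac1{\gamma^2}\big)$ | $d=2$ |
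| Wen et al. (2026) | $\Theta_{n,\gamma}\big((\log\eta)^{\min\{n,d\}-2}\big)$ | fixed $n$ and small $\gamma$ |
| Gong and Li (2026) | $\widetilde{\mathcal O}(n\gamma^{-4})(\log\eta)^{\mathcal O(\min\{r,\gamma^{-2}\}\log(1/\gamma))}$ | rank $r$ |
| **Theorem 3.1** | $\Omega\big(\frac n\gamma+\frac{\log(1/\gamma)}{\gamma^2}\big)$ | $d=2$ |
| **Theorems 2.1 and 3.1** | $\Theta\big(\frac n{\gamma^2}+\frac{\log(1/\gamma)\log\eta}{\gamma^4}\big)$ | $d=3$, $n\ge1/\gamma$ |
| **Theorem 2.2** | $\widetilde{\mathcal O}(n\gamma^{-N-2})$ | $N$ distinct points |
| **Theorem 3.2** | $\Omega_k\big((\log\eta)^k\gamma^{-2k-2}\big)$ | $d=2k+1$, $N=2k+2$ |

*Table 1: Worst-case bounds for large $\eta$. Wu et al. and Gong and Li use the loss threshold $1/\eta$.*

**Notation.** The symbols $\mathcal O,\Omega,\Theta$ hide universal constants, or constants that depend on a subscript. The symbol $\widetilde{\mathcal O}$ also hides powers of $\log\eta$ and $\log(1/\gamma)$, with the rank or $N$ held fixed. Intervals of times are sets of integers.

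### 1.1 Technical Overview

With a large stepsize, a sample contributes to the gradient only when the iterate is near its decision hyperplane or on the wrong side of it. Two nearly opposite samples form a narrow wedge. GD can bounce between its two faces for $\log\eta/\gamma^2$ steps while the wedge slowly opens. The transition time depends on how often other samples can push the iterate back to the tip of the wedge.

**Upper bounds.** We cut the trajectory into $\mathcal O(\log(1/\gamma)/\gamma^2)$ blocks on which the iterate moves little. In three dimensions, the samples that matter in a block are nearly coplanar. They split into two groups, each with positive pairwise inner products. A width potential then bounds the steps of a block at which all margins are at least $2$, with no dependence on $n$.

In higher dimensions, wedges can be nested. We bound the time by a product of ratios between projections onto nested cones, and estimate this product in two ways. One estimate is good when a regularized Gram determinant is large, and the other when it is small. Multiplying them cancels the determinant and leaves one power of $1/\gamma$ per sample.

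**Lower bounds.** Read backward in time, a bounce is close to an orthogonal projection. Projections do not amplify errors, so a fixed point argument turns a suitable sequence of projections into an exact GD trajectory.

To get $\gamma^{-4}$ in three dimensions, we use the fact that the logistic gradient saturates. The iterate jumps through one face of the wedge, whose response is bounded. It lands on the hyperplane of a third sample, which sends it back to the tip. This can be repeated $\Omega(1/\gamma^2)$ times.

### 1.2 Related Work

**Large constant stepsizes.** Wu et al. (2024) introduced the two-phase analysis and bounded the transition time linearly in $\eta$. Our width argument adapts an idea of Crawshaw and Liu (2026): gradients shrink between oscillations, so every step before an oscillation must be long.

The closest works in higher dimensions are Wen et al. (2026) and Gong and Li (2026). Both use a bound on the total gradient weight, like our Lemma 2.1, which goes back to the perceptron argument of Novikoff (1962). Both also divide time into outer blocks, like our Lemma 2.2, and Wen et al. project out the direction of the current iterate. The lower bound of Wen et al. uses nested trajectories built backward in time, and an extra sample that sets the first iterate. We use these devices too. The new ingredients are the width bound inside a block, the determinant cancellation, the reset by saturation, and a coupling of wedges that keeps the margin of order $\gamma$.

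**The perceptron limit.** Tyurin (2025) related GD as $\eta\to\infty$ to the batch perceptron. Musat and Boumal (2026) show that each fixed dataset has transition time $\mathcal O(n/\gamma^2)$ once $\eta$ exceeds a data-dependent threshold. Our upper bounds are uniform over datasets. Our hard datasets depend on $\eta$, which their result shows to be necessary for Theorem 3.2.

**Varying stepsizes.** Zhang et al. (2025) and Kale et al. (2026) obtain fast rates with adaptive and increasing stepsizes, respectively. We consider only a constant stepsize.

## 2 Upper Bounding the Transition Time

Throughout this section, Assumption 1.1 holds and
$$\eta\ge\eta_0:=\max\{n,\ 32\gamma^{-2}\log(256/\gamma^2)\}.$$
This is the stepsize condition of Crawshaw and Liu. It implies $\eta\ge177/\gamma^2$.

### 2.1 Statement of Results

**Theorem 2.1.** *If $d\le3$, then*
$$\tau\le\frac{27n}{\gamma^2}+\mathcal O\left(\frac{\log(2/\gamma)\log\eta}{\gamma^4}\right).$$

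**Theorem 2.2.** *Suppose that the samples take at most $N$ distinct values, in any dimension. Then, for a universal constant $C$,*
$$\tau\le\frac{n\,(CN\log\eta)^{2N}}{\gamma^{N+2}}.$$

In both cases $F(w_t)\le8/(\eta\gamma^2(t-\tau))$ for all $t>\tau$, by Lemma C.1. For example, take $d=3$ and a budget of $T\ge C'(n\gamma^{-2}+\gamma^{-4}\log(2/\gamma)\log\eta_0)$ steps. For suitable universal constants $c$ and $C'$, the stepsize $\eta=\exp(c\gamma^4T/\log(2/\gamma))$ gives $F(w_T)\le1/\eta$. The rate in this exponent does not depend on $n$.

### 2.2 Previous Bottleneck: Multiplying Worst Cases

Earlier analyses refine time intervals recursively and bound the branching at each level separately. The hierarchy of Gong and Li has $\widetilde{\mathcal O}(n/\gamma^2)$ roots. It has up to $r-2$ refinements with $\widetilde{\mathcal O}(1/\gamma^2)$ children each, and leaves of length $\widetilde{\mathcal O}(1/\gamma^2)$. Multiplying these counts gives $\widetilde{\mathcal O}(n\gamma^{-2r})$, which for fixed rank is stronger than their stated theorem.

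In three dimensions this product is $\widetilde{\mathcal O}(n\gamma^{-6})$. Theorem 2.1 makes the dependence on $n$ additive and lowers the power of $1/\gamma$ to its optimal value. For $N$ linearly independent points the product has exponent $2N$. Theorem 2.2 lowers it to $N+2$ by showing that the levels cannot all be slow at once.

### 2.3 Proof of Theorem 2.1

**Notation.** Let $L=10\log\eta\ge50$, and define
$$a_t^i=\langle w_t,x_i\rangle,\qquad c_t^i=\frac{\eta/n}{1+\exp(a_t^i)},\qquad m_t=\sum_ic_t^i,\qquad M_t=\sum_{s<t}m_s .$$
Since $w_{t+1}-w_t=\sum_ic_t^ix_i$, we have
$$\|w_{t+1}-w_t\|\le m_t\le\eta,\qquad \gamma M_t\le\|w_t\|\le M_t,\qquad M_1=\eta/2 .$$
A sample is *active* at time $t$ if $a_t^i\le L$. The inactive samples contribute at most $\eta e^{-L}=\eta^{-9}$ to $m_t$. A time $t$ is *regular* if $a_t^i\ge2$ for every $i$.

The first two lemmas hold in any dimension and are proved in Appendix A.

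**Lemma 2.1.** *For $t<\tau$ we have $m_t\ge1/16$, so some sample is active. Moreover $M_\tau\le3\eta/\gamma^2$ and $\tau\le\eta^2$. At most $27n/\gamma^2$ times before $\tau$ are not regular.*

**Lemma 2.2.** *The interval $[0,\tau)$ splits into an initial segment of length $\mathcal O(L/\gamma^2)$ and $\mathcal O(\log(2/\gamma)/\gamma^2)$ intervals, called blocks, with the following properties. Let a block start at time $s$, and let $A$ be the set of sample vectors that are active at some time in it.*

*(a) Some sample vector is not in $A$.*

*(b) If the block contains a regular time, then $|\langle x,w_s\rangle|\le\frac\gamma4\|w_s\|$ for all $x\in A$.*

The next lemma is where the dimension enters.

**Lemma 2.3.** *If $d\le3$, each block contains $\mathcal O(L/\gamma^2)$ regular times.*

*Proof.* We may take $d=3$ and assume that the block contains a regular time. We discard the times before the first one.

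Let $e=w_s/\|w_s\|$, and let $P$ be the projection onto $e^\perp$. By Lemma 2.2(b), $\langle x,Pw_*\rangle\ge3\gamma/4$ for $x\in A$. Put $u=Pw_*/\|Pw_*\|$ and complete $(e,u)$ to an orthonormal basis $(e,u,v)$. Every $y\in\operatorname{conv}A$ satisfies $\langle y,u\rangle\ge3\gamma/4$ and $|\langle y,e\rangle|\le\gamma/4$. So for $y,y'\in\operatorname{conv}A$,
$$\langle y,v\rangle\langle y',v\rangle\ge0\quad\Longrightarrow\quad\langle y,y'\rangle\ge\tfrac9{16}\gamma^2-\tfrac1{16}\gamma^2=\tfrac12\gamma^2 .$$
Consequently, if $y\in\operatorname{conv}A$ and $\langle y,v\rangle\langle x,v\rangle\ge0$ for every $x$ active at time $t$, then
$$\langle y,w_{t+1}-w_t\rangle\ge\tfrac12\gamma^2(m_t-\eta^{-9})-\eta^{-9}\ge\tfrac14\gamma^2m_t\ge\tfrac1{64}\gamma^2. \tag{1}$$

Divide $A$ into two *sides* according to whether $\langle x,v\rangle\ge0$. Define the width
$$\Phi_t=\min\{\langle y,w_t\rangle:\ y\in\operatorname{conv}A,\ \langle y,v\rangle=0\},$$
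with $\min\emptyset=\infty$. It is positive at the first regular time, and (1) gives
$$\Phi_{t+1}\ge\Phi_t+\gamma^2m_t/4 .$$
After discarding $\mathcal O(L/\gamma^2)$ more times, we may assume $\Phi_t\ge2L$.

A segment joining the two sides meets $v^\perp$. Hence at each remaining time, all active samples lie on one side. Split these times into maximal *runs* during which that side is constant. By (1), the margins of all vectors on that side increase throughout the run.

Consider a run other than the last, and let it end at time $r$. Take $x$ active at time $r$ and $x'$ active at time $r+1$. They lie on opposite sides, and both have margin at most $L+m_r$ at time $r$. Thus $\Phi_r\le L+m_r$, which gives $\Phi_r\le2m_r\le2\eta$.

For any time $t$ in this run, the samples active at $r$ had no larger margins at $t$. So $m_r\le m_t+\eta^{-9}\le2m_t$. It follows that $m_t\ge\Phi_r/4\ge\Phi_t/4$, and
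$$\Phi_{t+1}\ge(1+\gamma^2/16)\,\Phi_t .$$
Since $\Phi_t\in[2L,2\eta]$ at all such times, the runs other than the last have total length $\mathcal O(L/\gamma^2)$.

In the last run, start from its first regular time, if there is one. The margins on its side are then positive and grow by at least $\gamma^2/64$ per step. At every time one of them is at most $L$. So at most $1+64L/\gamma^2$ times remain. ∎

Theorem 2.1 follows by adding the irregular times, the initial segment, and the regular times of all blocks.

### 2.4 Proof of Theorem 2.2

In arbitrary dimension, the following bound replaces Lemma 2.3.

**Lemma 2.4.** *Let $I\subseteq[0,\tau)$ be an interval of regular times during which at most $q$ distinct vectors are active. Then $|I|\le(40qL)^{2q+1}\gamma^{-q-1}$.*

The proof is in Appendix A. From each time, we list the samples in the order in which they next become active. Each new sample enlarges a cone, and so increases the length of the projection of the iterate onto that cone. Up to logarithms, $|I|$ is bounded by the largest product of the squared ratios of increase. Lemma A.1 bounds this product.

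To deduce the theorem, delete the irregular times from the blocks. This leaves $\mathcal O((n+\log(2/\gamma))/\gamma^2)$ intervals of regular times. By Lemma 2.2(a), Lemma 2.4 applies to each with $q=N-1$. Hence
$$\tau\le\mathcal O\Big(\frac{n+L}{\gamma^2}\Big)+\mathcal O\Big(\frac{n+\log(2/\gamma)}{\gamma^2}\Big)\,(40NL)^{2N-1}\gamma^{-N}.$$
Since $\log(2/\gamma)\le L$, Theorem 2.2 follows. ∎

## 3 Lower Bounding the Transition Time

**Theorem 3.1.** *There is a universal $\gamma_0>0$ such that, for $\gamma\le\gamma_0$, $n\ge4$ and $\eta\ge\max\{n,\gamma^{-90}\}$,*
$$\tau_2^*=\Omega\left(\frac n\gamma+\frac{\log(1/\gamma)}{\gamma^2}\right),\qquad \tau_3^*=\Omega\left(\frac n{\gamma^2}+\frac{\log(\min\{n,1/\gamma\})\log\eta}{\gamma^4}\right).$$

The first bound matches the upper bound of Crawshaw and Liu up to constants. The second matches Theorem 2.1 up to constants when $n\ge1/\gamma$, and up to a factor $\log(1/\gamma)$ otherwise.

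**Theorem 3.2.** *For each $k\ge1$ there is $\gamma_k>0$ with the following property. Let $\gamma\le\gamma_k$, $n\ge2k+2$ and $\eta\ge\max\{n,\gamma^{-90k}\}$. Then some dataset in $\mathbb R^{2k+1}$ with at most $2k+2$ distinct points satisfies Assumption 1.1 and has*
$$\tau=\Omega_k\left(\frac{\log(\min\{n,1/\gamma\})\,(\log\eta)^k}{\gamma^{2k+2}}\right).$$

Four samples in $\mathbb R^3$ thus already force $\gamma^{-4}$ steps. More generally, fix $n\ge N\ge4$ and let $\eta$ be a large fixed power of $1/\gamma$. By Theorems 2.2 and 3.2, the worst case over datasets with at most $N$ distinct points lies between $\Omega_N(\gamma^{-2\lfloor N/2\rfloor})$ and $\gamma^{-N-2-o(1)}$.

**Proof outline.** We first design an idealized trajectory, in units of $\eta$. Fix $\delta\in(0,1]$, *directions* $y_1,\dots,y_q$ with norms in $[1,2]$, and *capacities* $b_1,\dots,b_q\in[\delta,1]$.

**Definition 3.1.** A *skeleton with clearance $\delta$* is a sequence $z_1,\dots,z_T$ with $z_{t+1}=z_t+\sum_i\kappa_t^iy_i$ that satisfies the following for each $t<T$.

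1. Every direction is of one of three types:
   - *idle*: $\langle z_t,y_i\rangle\ge\delta$ and $\kappa_t^i=0$;
   - *saturated*: $\langle z_t,y_i\rangle\le-\delta$ and $\kappa_t^i=b_i$;
   - a *pivot*: $\langle z_t,y_i\rangle=0$ and $\delta\le\kappa_t^i\le b_i/2$.
2. At most one direction is a pivot, and not all directions are idle.
3. The *launch vector* $y_0:=2z_1-\sum_{i\ge1}b_iy_i$ satisfies $\langle z_t,y_0\rangle\ge\delta(1+\|z_t\|)$.

The launch vector sets the first iterate and is negligible afterward. The next lemma says that a small change in it makes GD follow the skeleton.

**Lemma 3.1 (Realization).** *Take a skeleton and write $n=n_0+n_1+\dots+n_q+\iota$, with integers $n_i\ge1$ and $\iota\in\{0,1\}$. Suppose that*

- *$\bar x_i:=(nb_i/n_i)y_i$ has norm at most $1$ for $i\ge1$, and $(n/n_0)(\|y_0\|+\delta)\le1$;*
- *$x_\flat$ is a vector with $\|x_\flat\|\le\min\{1,n\delta/(200T)\}$, and $x_\flat=0$ if $\iota=0$;*
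- *$\eta\ge400T/\delta^3$.*

*Then there is $y_0'$ with $\|y_0'-y_0\|\le\delta$ for which the following holds. Put $\bar x_0=(n/n_0)y_0'$. On the dataset with $n_i$ copies of each $\bar x_i$ and $\iota$ copies of $x_\flat$, GD satisfies $\tau\ge T$ and $w_T=\eta z_T$.*

A single wedge, with faces $ge_1\pm e_2$ and $g=\Theta(\gamma)$, supplies two of the terms in Theorem 3.1.

**Lemma 3.2 (One wedge).** *Let $\gamma$ be sufficiently small, $n\ge4$ and $\eta\ge\max\{n,\gamma^{-6}\}$. Then $\tau_2^*=\Omega(\log(1/\gamma)/\gamma^2)$. If also $n\ge C\log(1/\gamma)/\gamma^2$, for a large enough universal $C$, then $\tau_3^*=\Omega(n/\gamma^2)$.*

Theorem 3.2 uses $k$ wedges and one resetting direction:
$$y_j^\pm=gp_j\pm v_j\quad(1\le j\le k),\qquad y_*=6gp_0-v_1. \tag{2}$$
Here $v_1,\dots,v_k$ are orthonormal. The vectors $p_0,\dots,p_k$ form a basis of their orthogonal complement in $\mathbb R^{2k+1}$, with $\|p_j\|^2=2$, $\langle p_j,p_{j+1}\rangle=-1$, and all other inner products zero. Such vectors exist because this Gram matrix is positive definite.

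Each bounce in wedge $j$ closes wedge $j+1$, which then needs $\Omega_k(\log\eta/\gamma^2)$ bounces to reopen. The direction $y_*$ closes wedge $1$ while $y_1^-$ is saturated. Appendix B contains the full proofs.

## 4 Possible Extensions

The main remaining question is the power of $1/\gamma$ in a fixed dimension $d\ge4$ when there are many more than $d$ distinct samples. For fixed $n$, it is at least $2\lceil d/2\rceil$ by Theorem 3.2, and the count in Section 2.2 gives $2d$. Theorem 2.2 narrows the range to $d+\mathcal O(1)$ only when $N=d+\mathcal O(1)$.

The power of $\log\eta$ in Theorem 2.2 is also larger than the optimal one of Wen et al. (2026). We do not know whether both powers can be optimal in one bound for $d\ge4$. Finally, we have not optimized the stepsize thresholds in Section 3.

## References

- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
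- M. Crawshaw and M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. COLT, 2026. arXiv:2602.12471.
- X. Gong and A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
- S. Kale, P. Manupriya, P. Marion, F. Bach and A. Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946, 2026.
- A.-A. Musat and N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.
- A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- A. Tyurin. From logistic regression to the perceptron algorithm: exploring gradient descent with large step sizes. AAAI, 2025. arXiv:2412.08424.
- H. Wen, K. Wen and J. Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.
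- J. Wu, P. Bartlett, M. Telgarsky and B. Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. COLT, 2024.
- R. Zhang, J. Wu, L. Lin and P. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

## Appendix A: Deferred Proofs from Section 2

### Proof of Lemma 2.1

Let $t<\tau$. If some margin is negative, then $m_t\ge\eta/(2n)\ge1/2$. Otherwise we use $\log(1+e^{-a})\le2/(1+e^a)$ for $a\ge0$, which gives $m_t\ge\eta F(w_t)/2\ge1/16$.

Separating active from inactive samples gives
$$\sum_ic_t^ia_t^i\le Lm_t+\eta Le^{-L}\le2Lm_t .$$
Since $4L\le2\eta$,
$$\|w_{t+1}\|^2-\|w_t\|^2\le4Lm_t+m_t^2\le3\eta m_t .$$
So $\gamma^2M_t^2\le\|w_t\|^2\le3\eta M_t$ for every finite $t\le\tau$. This gives $\tau\le48\eta/\gamma^2\le\eta^2$ and $M_\tau\le3\eta/\gamma^2$.

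At an irregular time, $m_t\ge\eta/(n(1+e^2))\ge\eta/(9n)$. Hence there are at most $27n/\gamma^2$ such times before $\tau$. ∎

### Proof of Lemma 2.2

Put $D_s=\gamma^2M_s/8$. The initial segment consists of the times $s<\tau$ with $D_s<L$. By Lemma 2.1 there are at most $1+128L/\gamma^2$ of them.

Partition the remaining times greedily: the block that starts at $s$ contains all $t\in[s,\tau)$ with $M_t-M_s\le D_s$. From the start of one block to the start of the next, $M$ grows by a factor of at least $1+\gamma^2/8$. At these times $M\in[\eta/2,3\eta/\gamma^2]$, which bounds the number of blocks.

Within a block, $\|w_t-w_s\|\le D_s$. So every $x\in A$ has $\langle x,w_s\rangle\le L+D_s\le2D_s$.

The vector $w_s$ is a nonnegative combination of samples with total weight $M_s$. If $A$ contained every sample, we would get
$$\gamma^2M_s^2\le\|w_s\|^2\le2D_sM_s=\gamma^2M_s^2/4 .$$
This contradiction proves (a).

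If the block contains a regular time, then also $\langle x,w_s\rangle\ge-D_s$. Part (b) follows from $2D_s\le\gamma\|w_s\|/4$. ∎

### A product inequality for nested cones

Let $K$ be a closed convex cone, and let $h=\Pi_Kz$ be the projection of $z$ onto it. We use the standard facts that $\Pi_K$ is $1$-Lipschitz and
$$\langle h,z\rangle=\|h\|^2=\max_{y\in K}\big(2\langle y,z\rangle-\|y\|^2\big),\qquad\langle y,z\rangle\le\langle y,h\rangle\quad\text{for all }y\in K. \tag{3}$$

**Lemma A.1.** *Let $x_1,\dots,x_p$ satisfy Assumption 1.1. Let $K_k$ be the cone generated by $x_1,\dots,x_k$, with $K_0=\{0\}$, and put $R_k(z)=\|\Pi_{K_k}z\|$. Suppose that $z^1,\dots,z^p$ satisfy*

- *$\langle z^k,x_i\rangle>0$ for all $i$ and $k$;*
- *$\langle z^k,x_k\rangle\le2L$ for all $k$;*
- *$R_{k-1}(z^{k-1})\le R_{k-1}(z^k)$ for $k\ge2$.*

*Then*
$$\prod_{k=1}^p\frac{1+R_k(z^k)^2}{1+R_{k-1}(z^k)^2}\le5L\,(72pL)^p\,\gamma^{-p-1}.$$

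*Proof.* Abbreviate $R_k=R_k(z^k)$ and $r_k=R_{k-1}(z^k)\le R_k$. Write $\rho_k^2$ for the $k$th factor, where $\rho_k\ge1$. Let $\Gamma$ be the Gram matrix of $x_1,\dots,x_p$ plus $\gamma^2$ times the identity, and let $\Gamma_k$ be its leading $k\times k$ block.

The unit vector $u_k=\Pi_{K_k}z^k/R_k$ is a nonnegative combination of $x_1,\dots,x_k$. Taking the inner product with $w_*$ shows that its coefficients sum to at most $1/\gamma$. Write this combination as $u_k=y_k+\alpha_kx_k$, with $y_k\in K_{k-1}$. Then
$$R_k=\langle u_k,z^k\rangle\le\langle y_k,z^k\rangle+2L\alpha_k. \tag{4}$$

**First estimate.** By (3), $\langle y_k,z^k\rangle\le\|y_k\|r_k\le(1+\alpha_k)r_k$. With (4), this gives $\rho_k\le3L(1+\alpha_k)$.

By the Schur complement formula, with $\det\Gamma_0=1$,
$$\nu_k^2:=\frac{\det\Gamma_k}{\det\Gamma_{k-1}}=\min\{\xi^\top\Gamma_k\xi:\ \xi_k=1\}\le2 .$$
The coefficient vector $\xi$ of $u_k$ satisfies $\xi^\top\Gamma_k\xi=1+\gamma^2\|\xi\|^2\le2$, so $\alpha_k^2\nu_k^2\le2$. Therefore $\rho_k\le9L/\nu_k$, and
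$$\prod_k\rho_k\le(9L)^p(\det\Gamma)^{-1/2}. \tag{5}$$

**Second estimate.** We have $R_{k-1}\le r_k\le R_k$ for $k\ge2$. So the indices with $R_k<4L/\gamma$ form an initial segment. By telescoping, the product of their $\rho_k$ is at most $(1+16L^2/\gamma^2)^{1/2}\le5L/\gamma$.

For the other indices, work in the span of $x_1,\dots,x_p$, of dimension $\ell\le p$. Let $B_0$ be its unit ball, and put
$$B_k=\{y\in B_0:\langle y,x_i\rangle\ge0\text{ for all }i\le k\}.$$
Suppose $R_k\ge4L/\gamma$. Then (4) gives $\langle y_k,z^k\rangle\ge R_k/2$. By (3) we have $r_k>0$, the unit vector $h=\Pi_{K_{k-1}}z^k/r_k$ lies in $B_{k-1}$, and
$$\langle y_k,h\rangle\ge R_k/(2r_k)\ge\rho_k/2 .$$

On the other hand, every $y\in B_k$ satisfies $0\le\langle y_k,y\rangle\le\langle u_k,y\rangle\le1$. So $B_k$ lies in a slab of width $1/\|y_k\|$. Some section of $B_k$ orthogonal to $y_k$ therefore has $(\ell-1)$-volume at least $\|y_k\|\operatorname{vol}B_k$.

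The convex hull of this section and $h$ lies in $B_{k-1}$. Its volume is at least $(\rho_k/2-1)\operatorname{vol}(B_k)/\ell$. Since also $B_k\subseteq B_{k-1}$, we obtain
$$\rho_k\le4p\,\frac{\operatorname{vol}B_{k-1}}{\operatorname{vol}B_k}.$$

It remains to bound $\operatorname{vol}B_p$ from below. Let $w'$ be the projection of $w_*$ onto the span. Let $\mathcal E$ be the ellipsoid in the span defined by $\|y\|^2+\gamma^{-2}\sum_i\langle x_i,y\rangle^2\le1$. Then $(w'+\mathcal E)/2\subseteq B_p$, and
$$\operatorname{vol}\mathcal E=\gamma^p(\det\Gamma)^{-1/2}\operatorname{vol}B_0 .$$
Telescoping the volume ratios gives
$$\prod_k\rho_k\le\frac{5L}\gamma(4p)^p\,\frac{\operatorname{vol}B_0}{\operatorname{vol}B_p}\le5L\,(8p)^p\,\gamma^{-p-1}(\det\Gamma)^{1/2}. \tag{6}$$
Multiplying (5) by (6) proves the lemma. ∎

### Proof of Lemma 2.4

**Step 1: Removing inactive samples.** Set $z_t=w_t$ at the first time of $I$, and then let
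$$z_{t+1}=z_t+\sum_{i\text{ active at }t}c_t^ix_i .$$
The coefficients and the active sets are those of the true trajectory. We have $\|z_t-w_t\|\le\tau\eta^{-9}\le1$. So for $t\in I$, every sample has $\langle z_t,x_i\rangle\ge1$, and every active sample has $\langle z_t,x_i\rangle\le2L$.

For $s\le t$ in $I$, put $Q(s,t)=\|z_t\|^2-\|z_s\|^2$. This quantity is additive over adjacent intervals. The vector $z_t-z_s$ is a nonnegative combination of samples, so
$$Q(s,t)\ge\|z_t-z_s\|^2,\qquad Q(t,t+1)\ge2(m_t-\eta^{-9})\ge1/9. \tag{7}$$

**Step 2: Activation lists.** For $t\in I$, list the distinct vectors that are active at some time in $[t,\max I]$. Order them by the first such time, and break ties by a fixed rule. There are at most $2q^q$ possible lists.

Fix a list that occurs, and relabel it $x_1,\dots,x_p$, where $p\le q$. Let $S$ be the set of times with this list. For $t\in S$, put $t_0=t$, and let $t_k$ be the first time at or after $t$ at which $x_k$ is active.

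Define $K_k$ and $R_k$ as in Lemma A.1, and let $\Lambda_k(t)=1+R_k(z_t)^2$. Since $\|z_t\|\le M_\tau\le\eta^2$, we have $\log\Lambda_k(t)\le L$. For $s\le t$ in $I$, (7) gives
$$\Lambda_k(t)\le2\Lambda_k(s)+2Q(s,t). \tag{8}$$
If no vectors other than $x_1,\dots,x_k$ are active during $[s,t)$, then also
$$\Lambda_k(t)\ge\Lambda_k(s)+Q(s,t). \tag{9}$$
To see (9), use $y=\Pi_{K_k}z_s+z_t-z_s\in K_k$ in the maximum in (3).

For $t\in S$, define the weights
$$E_0(t)=1,\qquad E_k(t)=\prod_{j=1}^k\frac{\Lambda_{j-1}(t_j)}{\Lambda_j(t_j)} .$$
The vectors $z^k=z_{t_k}$ satisfy the hypotheses of Lemma A.1; the third follows from (9) on $[t_{k-1},t_k)$. Hence
$$1/E_p(t)\le5L(72pL)^p\gamma^{-p-1}. \tag{10}$$

**Step 3: Summing the weights.** Let $s\le r$ be in $I$, and suppose that no vectors other than $x_1,\dots,x_k$ are active during $[s,r)$. We claim that
$$\sum_{t\in S:\ t\ge s,\ t_k\le r}E_k(t)\le(21L)^k\,\frac{1+Q(s,r)}{\Lambda_k(r)}. \tag{11}$$

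We use induction on $k$. For $k=0$ the hypothesis forces $s=r$, and the claim holds.

For $k\ge1$, group the terms by the value of $t_k$. Let these values be $r_1<r_2<\cdots$, and let $s_j$ be the smallest $t$ in group $j$. Since $x_k$ is active at $r_{j-1}$, we have $s_j>r_{j-1}$. Since $s_j\in S$, only $x_1,\dots,x_{k-1}$ can be active during $[s_j,r_j)$. Put
$$H_j=1+Q(s_j,r_j),\qquad\lambda_j=\Lambda_k(r_j),\qquad H=1+Q(s,r).$$
In group $j$ we have $E_k(t)=E_{k-1}(t)\Lambda_{k-1}(r_j)/\lambda_j$. By the induction hypothesis, this group contributes at most $(21L)^{k-1}H_j/\lambda_j$.

By (7) and (9), we have $\lambda_1\ge H_1$ and
$$\lambda_j-\lambda_{j-1}\ge Q(r_{j-1},r_j)\ge H_j/9\qquad(j\ge2).$$
It follows that
$$\sum_jH_j\le9H,\qquad\sum_j\frac{H_j}{\lambda_j}\le1+9\sum_{j\ge2}\log\frac{\lambda_j}{\lambda_{j-1}}\le10L .$$
By (8), $\Lambda_k(r)\le2\lambda_j+2H$ for every $j$. Therefore
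$$\Lambda_k(r)\sum_j\frac{H_j}{\lambda_j}\le18H+20LH\le21LH,$$
which proves (11).

Now take $k=p$, $s=\min S$ and $r=\max I$. By (9), the fraction in (11) is at most $1$. With (10), this gives
$$|S|\le5L\,(1512pL^2)^p\,\gamma^{-p-1}.$$
Summing over the lists gives $|I|\le10L(1512q^2L^2)^q\gamma^{-q-1}$, which implies the lemma. ∎

## Appendix B: Deferred Proofs from Section 3

### Proof of Lemma 3.1

**Step 1: A family of perturbed skeletons.** Put $\zeta=\delta/(100T)$. For each $t<T$, choose a vector $\xi_t$ with $\|\xi_t\|\le\zeta$. If time $t$ has a pivot $i(t)$, also choose $h_t\in[-\zeta,\zeta]$. These choices range over a compact convex set.

Set $z_T'=z_T$ and define, backward in time,
$$z_t'=z_{t+1}'-\xi_t-\sum_{i\text{ saturated at }t}b_iy_i-\kappa_t'y_{i(t)} .$$
The scalar $\kappa_t'$ is determined by $\langle z_t',y_{i(t)}\rangle=h_t$. The last term is omitted when there is no pivot.

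At a pivot step, $z_t'-z_t$ is the projection of $z_{t+1}'-z_{t+1}-\xi_t$ onto $y_{i(t)}^\perp$, plus $h_ty_{i(t)}/\|y_{i(t)}\|^2$. By backward induction,
$$\|z_t'-z_t\|\le2\zeta(T-t)\le\delta/50,\qquad|\kappa_t'-\kappa_t^{i(t)}|\le\delta/50 .$$

Define $y_0'=2z_1'-\sum_{i\ge1}b_iy_i-x_\flat/n$. Then $\|y_0'-y_0\|\le\delta/20$ and $\|y_0'\|\le1$. Condition 3 of Definition 3.1 gives $\langle z_t',y_0'\rangle\ge\delta/2$.

Every idle or saturated direction keeps the sign of its inner product at $z_t'$, with absolute value at least $\delta/2$. The scale factors $nb_i/n_i$ and $n/n_0$ are at least $\delta$. So at $\eta z_t'$, every $\bar x_i$ other than the pivot has margin at least $\eta\delta^2/2$ in absolute value.

**Step 2: A fixed point.** Write $\phi(a)=1/(1+e^a)$. For the dataset determined by $y_0'$,
$$-\nabla F(w)=\sum_{i\ge1}b_i\phi(\langle w,\bar x_i\rangle)y_i+\phi(\langle w,\bar x_0\rangle)y_0'+\phi(\langle w,x_\flat\rangle)\frac{x_\flat}n .$$
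Evaluate this at $w=\eta z_t'$, delete the pivot's term, and subtract $\sum_{i\text{ saturated at }t}b_iy_i$. Call the result $\hat\xi_t$. By Step 1,
$$\|\hat\xi_t\|\le e^{-\eta\delta^2/2}+\frac{\|x_\flat\|}n\le\frac2{\eta\delta^2}+\frac\zeta2\le\zeta .$$

For a pivot $i=i(t)$, put
$$\hat h_t=\frac{n_i}{\eta nb_i}\log\Big(\frac{b_i}{\kappa_t'}-1\Big).$$
Since $\kappa_t'\in[\delta/2,3b_i/4]$, the logarithm has absolute value at most $2/\delta$. So $|\hat h_t|\le2/(\eta\delta^2)\le\zeta$.

Thus $(\xi,h)\mapsto(\hat\xi,\hat h)$ is a continuous map of the compact convex set into itself. By Brouwer's theorem it has a fixed point. At this point the pivot's term in $-\nabla F(\eta z_t')$ equals $\kappa_t'y_{i(t)}$, so
$$z_{t+1}'=z_t'-\nabla F(\eta z_t').$$
The definition of $y_0'$ gives $w_1=\eta z_1'$. Hence $w_t=\eta z_t'$ for $1\le t\le T$.

**Step 3: The loss.** We have $n_i/n\ge b_i$, because $\|\bar x_i\|\le1\le\|y_i\|$. Also $\log(1+e^{-a})\ge\phi(a)$. For $1\le t<T$, any direction $i$ that is not idle therefore gives
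$$F(w_t)\ge b_i\phi(\langle w_t,\bar x_i\rangle)\ge\delta/2>1/(8\eta).$$
Since $F(w_0)=\log2$, we conclude that $\tau\ge T$. ∎

### Proof of Lemma 3.2

Let $g=6\gamma$ and $\delta=g/20$. Take the directions $y_\pm=ge_1\pm e_2$, each with capacity $1/16$ and multiplicity $\lfloor n/4\rfloor$. Their scale factors lie in $[1/4,1/2]$, and $n_0\ge n/4$ for either value of $\iota$. Define
$$U_t=\frac g{20}\Big(\frac{1+g^2}{1-g^2}\Big)^{t-1},\qquad z_t=\frac{U_t}ge_1+(-1)^tU_te_2 .$$
Let $T$ be the first index with $U_T\ge1/100$. Then $T=\Theta(\log(1/\gamma)/\gamma^2)$.

The pivot is $y_+$ at odd times and $y_-$ at even times. Its coefficient is $U_t+U_{t+1}\in[\delta,1/32]$, because $U_{t+1}-U_t=g^2(U_t+U_{t+1})$. The other direction has inner product $2U_t\ge\delta$ with $z_t$.

The launch vector is $y_0=e_1/10+\mathcal O(g)$. So $\langle z_t,y_0\rangle=(1/10+\mathcal O(g))\|z_t\|$, where $\|z_t\|\ge1/20$. For small $\gamma$, this is a skeleton with clearance $\delta$, and $\eta\ge\gamma^{-6}\ge400T/\delta^3$. Lemma 3.1 with $\iota=0$ gives a planar dataset with $\tau\ge T$. It satisfies Assumption 1.1 with $w_*=e_1$.

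Now suppose $n\ge9000T$. Embed the skeleton in $\mathbb R^3$, and apply Lemma 3.1 with $\iota=1$ and $x_\flat=g(2e_3-e_1)$. The resulting dataset satisfies Assumption 1.1 with $w_*=(e_1+e_3)/\sqrt2$. We have $\tau\ge T$ and
$$\langle w_T,x_\flat\rangle=-\eta U_T\le-\eta/100 .$$

Every other sample has negative inner product with $x_\flat$. So one step raises the margin of $x_\flat$ by at most $(\eta/n)\|x_\flat\|^2=5\eta g^2/n$. This margin stays negative for $T\le t<T+n/(500g^2)$. At those times $F(w_t)\ge(\log2)/n>1/(8\eta)$. Hence $\tau\ge n/(500g^2)$. ∎

### Proof of Theorem 3.2

In this proof $k$ is fixed and $\gamma\to0$. All asymptotic notation may depend on $k$, and is uniform in $n$, $\eta$ and time.

**Step 1: Parameters.** Use the directions in (2). Let $w_*$ be the unit vector in the span of the $p_j$ for which all $\langle w_*,p_j\rangle$ equal the same number $\omega>0$. This number depends only on $k$. Put
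$$N=2k+2,\qquad\mu=\frac1{4N},\qquad b=\frac\mu{100},\qquad g=\frac{100\gamma}{b\omega},\qquad\varepsilon=g^2,$$
$$\theta=\eta^{-1/(6k+12)}\le\gamma^5,\qquad\theta_j=\theta^{j+1},\qquad\delta=\theta^{k+2}=\eta^{-1/6}.$$
Assign multiplicities and capacities as follows.

| Direction | Multiplicity | Capacity |
|---|---|---|
| $y_1^-$ | $\lceil\gamma n\rceil$ | $\beta:=b\lceil\gamma n\rceil/(100n)$ |
| $y_*$ | $\lfloor n/N\rfloor$ | $4b$ |
| every other $y_j^\pm$ | $\lfloor n/N\rfloor$ | $b$ |

For $\gamma\le1/(2N)$ we have $\lceil\gamma n\rceil\le\lfloor n/N\rfloor$. So $n_0\ge n/N$ samples remain for the launch vector. Every scale factor $nb_i/n_i$ lies in $[b/100,8Nb]$. The corresponding samples thus have norm at most $1$, and margin at least $bg\omega/100=\gamma$ along $w_*$. We also record that
$$\frac{b\gamma}{100}\le\beta\le\frac b{50}\max\Big\{\gamma,\frac1n\Big\}. \tag{12}$$

Describe a state $z$ by the coordinates $V_j=\langle z,v_j\rangle$ and $W_j=g\langle z,p_j\rangle$. Its margins are
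$$\langle z,y_j^\pm\rangle=W_j\pm V_j,\qquad\langle z,y_*\rangle=6W_0-V_1 .$$
We build the skeleton backward, by subtracting positive multiples of directions. The effects are:

- Subtracting $cy_j^\pm$ changes $V_j$ by $\mp c$ and $W_j$ by $-2\varepsilon c$. It raises $W_{j-1}$ by $\varepsilon c$, and also $W_{j+1}$ if $j<k$.
- Subtracting $cy_*$ changes $V_1$ by $c$, $W_0$ by $-12\varepsilon c$, and $W_1$ by $6\varepsilon c$.

In particular, $\sum_{j\ge0}W_j$ never increases. Subtractions of the first kind also never increase $\sum_{j\ge1}W_j$.

**Step 2: The backward schedule.** To *pivot on* a direction means to subtract the multiple of it that makes its margin zero.

When $|V_j|\le W_j$, the operation $\mathrm{Kick}(j)$ pivots on whichever of $y_j^\pm$ has the larger margin, with ties broken arbitrarily. Its coefficient is
$$\frac{W_j+|V_j|}{1+2\varepsilon}\in[W_j/2,\,2W_j].$$
It multiplies $W_j$ by a factor of at least $1-4\varepsilon$, and leaves $|V_j|=W_j$. The inequalities $|V_i|\le W_i$ for the other wedges are preserved.

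Define a recursive procedure.

> $\mathrm{Drain}(j)$: while $W_j\ge\theta_j$, do the following. If $j<k$, run $\mathrm{Kick}(j+1)$ and then $\mathrm{Drain}(j+1)$. In either case, finish the iteration with $\mathrm{Kick}(j)$.

Call a state a *rest state* if $|V_j|\le W_j\le\theta_1$ for all $j\ge1$. Start at the rest state with $W_0=b/48$, and with $V_j=0$ and $W_j=\theta_1$ for $j\ge1$. As long as the current rest state has $W_0\ge\mu g$, run the following *cycle*. Here $E$ denotes the value of $6W_0$ at the start of the cycle.

1. If $E<4\beta$, subtract $by_1^+$ and put $\sigma=b$. Otherwise skip this move and put $\sigma=0$.
2. In a single move, subtract $\beta y_1^-$ and then pivot on $y_*$.
3. Pivot on $y_1^+$.
4. Run $\mathrm{Drain}(1)$, counting each kick as one move.

We will show that each cycle ends in a rest state, and that the states visited form a skeleton when read in reverse order.

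**Step 3: The first three moves.** Put $D=E+\sigma$. Since $\sum_{j\ge0}W_j$ never increases, $6\mu g\le E\le b/7$. Hence
$$4\beta\le D\le8b/7,\qquad\varepsilon D=o(E),\qquad\theta=o(\varepsilon D).$$
The rules of Step 1 give the following values after each move. The zeros are exact, and the other entries hold up to $\mathcal O(\varepsilon D)$.

| Move | Margin of $y_1^+$ | Margin of $y_1^-$ | Margin of $y_*$ | Pivot coefficient |
|---|---|---|---|---|
| 1, if performed | $-b$ | $b$ | $D$ | none |
| 2 | $E$ | $-E$ | $0$ | $D-\beta$ |
| 3 | $0$ | exactly $2W_1$ | $E$ | $E$ |

Adding up the changes in $W_1$, we find that after move 3
$$W_1=\varepsilon\big(-2\sigma-2\beta+6(D-\beta)-2E\big)+o(\varepsilon D)=\varepsilon(4D-8\beta)+o(\varepsilon D)\ge\varepsilon D. \tag{13}$$

So $y_1^+$ is saturated after move 1, and $y_1^-$ is saturated after move 2. The remaining nonzero margins in the table are at least $\delta$. Each pivot coefficient lies between $\delta$ and half the capacity.

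These moves do not lower any margin of a wedge $j\ge2$. Throughout them, $W_j=\mathcal O(\varepsilon D)$ for $j\ge1$, and $W_0$ changes by $\mathcal O(\varepsilon D)$. After move 3, $|V_j|\le W_j$ for all $j\ge1$.

**Step 4: The kicks.** We first check that every $\mathrm{Kick}(j)$ starts with $W_j\ge\theta_j$, so that its coefficient is at least $\theta_j/2\ge\delta$.

For a kick that ends an iteration of $\mathrm{Drain}(j)$, this follows from the loop test, because deeper kicks do not lower $W_j$. Any other $\mathrm{Kick}(j)$ directly follows a pivot in wedge $j-1$. By induction on time, that pivot had coefficient at least $\theta_{j-1}/2$. So the kick starts with $W_j\ge\varepsilon\theta_{j-1}/2\ge\theta_j$. Together with (13), this also shows that
$$W_j\ge\varepsilon\theta_{j-1}/4\quad\text{whenever }\mathrm{Drain}(j)\text{ is called.} \tag{14}$$

During $\mathrm{Drain}(1)$, all $W_j$ are nonnegative, both sums from Step 1 are nonincreasing, and $W_0$ is nondecreasing. So $W_j=\mathcal O(\varepsilon D)$ for $j\ge1$, and $W_0$ changes by $\mathcal O(\varepsilon D)$. It follows that $y_*$ stays idle, with margin $E+\mathcal O(\varepsilon D)$. It also follows that every kick has coefficient $\mathcal O(\gamma^2)$. By (12), this is less than half of every capacity.

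Next we check the margins of the wedge directions. Distinct wedge directions have nonpositive inner product, so a kick lowers only the margin of its own pivot. In the sequence formed by move 3 and the kicks, consecutive pivots are distinct and belong to the same or adjacent wedges. Their inner product is at most $-\varepsilon$. So each kick raises the previous pivot's margin from $0$ to at least $\varepsilon\theta_k/2\ge\delta$.

The last pivot of a cycle belongs to wedge 1. Hence the margins of the wedges $j\ge2$ are at least $\delta$ at the start of the next cycle, as they were initially. By induction, after each kick every direction other than the pivot is idle.

Finally, when $\mathrm{Drain}(j)$ returns, $W_i\le\theta_j$ for all $i\ge j$. We prove this by downward induction on $j$. The exit test gives $W_j<\theta_j$, so the last kick had coefficient at most $3\theta_j$. Before that kick, $W_i\le\theta_{j+1}$ for $i>j$. After it, $W_i\le\theta_{j+1}+3\varepsilon\theta_j\le\theta_j$. In particular, each cycle ends in a rest state.

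**Step 5: The length.** Every state has norm $\mathcal O(1/g)$, and every move lowers $\langle z,w_*\rangle$ by at least $\delta g\omega$. So the whole procedure terminates. The number of states is $T=\mathcal O(1/(\varepsilon\delta))\le\delta^{-2}$, and therefore $\eta=\delta^{-6}\ge400T/\delta^3$.

One iteration of $\mathrm{Drain}(j)$ multiplies $W_j$ by at least $1-4\varepsilon\ge e^{-5\varepsilon}$. By (14) and $\varepsilon/4\ge\sqrt\theta$, the number of iterations in each call is at least
$$\frac{\log(\varepsilon/(4\theta))}{5\varepsilon}\ge\frac{\log(1/\theta)}{10\varepsilon}=\Omega\Big(\frac{\log\eta}{\gamma^2}\Big).$$
So each cycle contains $\Omega((\log\eta)^k\gamma^{-2k})$ moves.

A cycle that skips move 1 has $D=E$, so it changes $E$ by $\mathcal O(\varepsilon E)$. Such cycles continue from $E=b/8$ until $E<\max\{4\beta,6\mu g\}$. By (12), there are $\Omega(\log(\min\{n,1/\gamma\})/\gamma^2)$ of them. Hence
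$$T=\Omega\big(\log(\min\{n,1/\gamma\})\,(\log\eta)^k\,\gamma^{-2k-2}\big).$$

**Step 6: The launch vector.** Number the states so that the last one constructed is $z_1$. Let
$$f=\sum_{j=0}^k\frac{k+1-j}{k+2}\,p_j .$$
Then $\langle f,p_0\rangle=1$ and $\langle f,p_j\rangle=0$ for $j\ge1$. Also $\|f\|^2=\frac{k+1}{k+2}\in[2/3,1]$ and $\langle f,w_*\rangle\ge\omega$.

By Steps 3 and 4, every state has the form
$$z=\varrho f+V_1v_1+o(1),\qquad\varrho=W_0/g\ge\mu-o(1),\qquad|V_1|\le2b .$$
The state $z_1$ is a rest state with $W_0<\mu g$, so $z_1=\mu f+o(1)$. Therefore
$$y_0=2\mu f+(3b+\beta)v_1+o(1).$$
For every state,
$$\langle z,y_0\rangle\ge\tfrac43\mu\varrho-8b^2-o(1+\varrho)\ge\mu\varrho\ge\delta(1+\|z\|).$$
So $z_1,\dots,z_T$ is a skeleton with clearance $\delta$.

We have $(n/n_0)(\|y_0\|+\delta)\le3N\mu<1$, so Lemma 3.1 applies with $\iota=0$. Any $y_0'$ within $\delta$ of $y_0$ satisfies $\langle y_0',w_*\rangle\ge\mu\omega\ge\gamma$. The resulting dataset therefore satisfies Assumption 1.1. It has at most $2k+2$ distinct points, and $\tau\ge T$. ∎

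### Proof of Theorem 3.1

Crawshaw and Liu (2026, Theorem 3.1) construct planar datasets with $\tau=\Omega(n/\gamma+1/\gamma^2)$ whenever $\gamma\le1/6$, $n\ge2$ and $\eta\ge\max\{n,32\gamma^{-2}\log(3/\gamma)\}$. Combining this with the first part of Lemma 3.2 gives the bound on $\tau_2^*$.

For $\tau_3^*$, Theorem 3.2 with $k=1$ gives the second term. If $n\ge C\log(1/\gamma)/\gamma^2$, Lemma 3.2 gives the first term. Otherwise $n/\gamma^2=\mathcal O(\log\eta/\gamma^4)$, so the second term already dominates. ∎

## Appendix C: Auxiliary Lemma

The following stable-phase estimate is known (Crawshaw and Liu, 2026). We include a short dimension-free proof, using the Hessian bound on $\log F$ from Wen et al. (2026).

**Lemma C.1.** *If $\eta\ge n$, then $F(w_t)$ is nonincreasing for $t\ge\tau$, and $F(w_t)\le8/(\eta\gamma^2(t-\tau))$ for $t>\tau$.*

*Proof.* Write $F_t=F(w_t)$, and suppose $F_t\le1/(8\eta)$. Then $nF_t<\log2$, so all margins are positive. Hence $\|\nabla F(w_t)\|\ge\gamma m_t/\eta\ge\gamma F_t/2$.

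The second derivative of the logistic loss is at most the loss itself. So $\nabla^2F\preceq F\cdot\mathrm{Id}$, and therefore $\nabla^2\log F\preceq\mathrm{Id}$. This gives
$$\log\frac{F_{t+1}}{F_t}\le-\frac{\eta\|\nabla F(w_t)\|^2}{F_t}\Big(1-\frac{\eta F_t}2\Big)\le-\frac{\eta\gamma^2F_t}8 .$$
Thus $1/F_{t+1}\ge1/F_t+\eta\gamma^2/8$. Both claims follow by induction from $t=\tau$. ∎
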